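# A Short Proof of the Iteration Complexity of Augmented Coordinate Descent for Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The Augmented Lagrangian Coordinate Descent (AL-CD) method solves a Linear Program (LP) without factorizing a matrix. Yen, Zhong, Hsieh, Ravikumar and Dhillon showed that it reaches precision $\epsilon$ in $O((\log(1/\epsilon))^2)$ passes over the data. Their proof combines an error-bound theorem for quadratic programs with restricted strong convexity and a case analysis. In this paper we give a short, self-contained proof based on one formula, which writes the optimality gap of a subproblem as a complementarity term plus a squared distance. The formula controls the rate of the inner loop, the error passed to the outer loop, and the quality of the next warm start. We recover the original bound with slightly smaller constants, and we give explicit values for the uniform bounds on which it depends.

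## 1 Introduction

Many Linear Programs in machine learning are too large for methods that solve a linear system at every step. The AL-CD method of Yen et al. [1] avoids such systems by applying Randomized Coordinate Descent (RCD) to the subproblems of the Augmented Lagrangian Method (ALM). Its main guarantee [1, Theorem 3] is that $O(\log(1/\epsilon))$ subproblems, each given $O(n\log(1/\epsilon))$ coordinate updates, produce a dual point within $2\epsilon$ of the optimal set. The difficulty is that the subproblems are not strongly convex, and that each one depends on the errors made in the earlier ones.

The proof in [1] takes the outer rate from a theorem of Delbos and Gilbert [3]. For the inner rate it follows the error-bound approach of [5, 6]. It establishes strong convexity on a subspace, deduces a description of the solution set, applies Hoffman's bound [4], and treats two cases according to which residual dominates. A further argument turns function values into dual errors.

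The shortest alternative we know of is to assemble general results. Beck and Shtern [7, Lemma 2.5] prove quadratic growth on polytopes without a case analysis, starting from a uniqueness lemma; see [8, 9] for general polyhedra. Growth gives a rate for RCD by the argument of Richtárik and Takáč [10]. However, this route still needs duality for the subproblem, Rockafellar's estimate of the dual error [2], an outer error bound, and control of the warm starts, such as the recursion that Li and Qu [11, Proposition 1] prove for a proximal ALM. Each of these has its own proof.

In this work we show that for an LP most of these steps are the same step. Expanding one square gives the gap formula of Theorem 1. Subproblem duality, the dual error estimate and the warm-start bound can be read directly from it. Its two terms also control the two residuals in Hoffman's bound, so no uniqueness lemma, restricted strong convexity or case analysis is needed. The theorem of [3] is replaced by the fact that an LP has finitely many active sets. We use without proof only textbook convexity: optimality conditions, the lemmas of Farkas and Carathéodory, and firm nonexpansiveness of projections.

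Our contribution is this reduction, and the ingredients have precedents. The gap formula is a Fenchel duality gap written out. Our use of Hoffman's bound is closest to [7, 9], and the averaging over coordinates is from [10]. The outer contraction is the classical proximal-point argument [12], and the finiteness argument is the one behind finite termination [13, 14]. We keep from [1] the comparison of inexact with exact iterates.

## 2 Linear Program

Consider an LP with $n$ variables that has an optimal solution. After appending a slack variable for each inequality, it reads

$$
\min_x\; c^\top x\quad\text{s.t.}\quad Ax=b,\quad x\in K=\{x: x_j\ge0\ \text{for } j\in J\}.
$$

The coordinates $j>n$ are the slacks, and they belong to $J$. (Our $x,A,c$ are the $\bar x,\bar A,\bar c$ of [1].) Write $s(u)=c+A^\top u$. The dual problem minimizes $g(u)=b^\top u$ over

$$
D=\{u:\ s_j(u)\ge0\ \text{for } j\in J,\quad s_j(u)=0\ \text{for } j\notin J\},
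$$

and we set $g=+\infty$ outside $D$. Let $S$ be the dual optimal set and $d(y)$ the Euclidean distance from $y$ to $S$.

For $u\in D$ and $x\in K$ we have $\langle s(u),x\rangle\ge0$. By Farkas' lemma the normal cone of $D$ at $u$ is generated by the active constraints, so

$$
\partial g(u)=\{\,b-Ax:\ x\in K,\ \langle s(u),x\rangle=0\,\}.\tag{1}
$$

## 3 Augmented Coordinate Descent

### 3.1 Augmented Lagrangian Method (Outer Loop)

Fix $\eta>0$. The subproblem at a multiplier $y$ minimizes over $K$ the function

$$
F_y(x)=c^\top x+\frac1{2\eta}\|Y_y(x)\|^2,\qquad Y_y(x)=y+\eta(Ax-b).
$$

Its *gap* is $\Delta_y(x)=F_y(x)-\inf_KF_y$. AL-CD starts from $x^0\in K$ and $\hat y^0=y^0$. Round $t=0,1,\dots$ runs $k$ updates of RCD on $F_{\hat y^t}$ from $x^t$, calls the result $x^{t+1}$, and sets $\hat y^{t+1}=Y_{\hat y^t}(x^{t+1})$.

We compare this with the exact iteration $y^{t+1}=P(y^t)$, where

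$$
P(y)=\operatorname*{argmin}_u\Big\{g(u)+\frac1{2\eta}\|u-y\|^2\Big\},\qquad\text{so that}\qquad \frac{y-P(y)}\eta\in\partial g(P(y)).\tag{2}
$$

The map $P$ fixes every point of $S$, and $P(y)$ is the projection of $y-\eta b$ onto $D$. Firm nonexpansiveness of projections therefore gives, for all $y,y'$ and all $y^*\in S$,

$$
\|P(y)-P(y')\|\le\|y-y'\|,\qquad \|P(y)-y^*\|^2+\|P(y)-y\|^2\le\|y-y^*\|^2.\tag{3}
$$

### 3.2 Coordinate Descent (Inner Loop)

RCD first minimizes $F_y$ over the slacks, which has a closed form. Each update then draws $j$ uniformly from $\{1,\dots,n\}$, moves $x_j$, and minimizes over the slacks again. Let $M>0$ bound the squared norms of the columns $a_j$ of $A$, and put

$$
q_j(\delta)=\delta\,\nabla_jF_y(x)+\frac{\eta M}2\delta^2\ \ge\ F_y(x+\delta e_j)-F_y(x).
$$

The only property of the updated point $x^+\in K$ that we use is that, for a constant $\kappa\in(0,1]$,

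$$
F_y(x^+)-F_y(x)\le\kappa\min_{\delta:\ x+\delta e_j\in K}q_j(\delta)\le 0.\tag{4}
$$

The bounds of [1] are proved for the fixed step size $1/(\eta\|a_j\|^2)$; see [1, Appendix A.2]. That step minimizes $F_y$ along the coordinate, so it satisfies (4) with $\kappa=1$. Section 4.1 treats the line-search version.

### 3.3 Convergence Analysis

We state the results here and prove them in the appendix. The analysis rests on the following description of the gap.

**Theorem 1** (Gap Formula). *For every $y$ and every $x\in K$,*

$$
\Delta_y(x)=\min_{u\in D}\Big\{\langle s(u),x\rangle+\frac1{2\eta}\|Y_y(x)-u\|^2\Big\},\tag{5}
$$

*and the minimum is attained at $u=P(y)$. Moreover, $F_y$ has a minimizer on $K$.*

The rates involve the same two condition numbers as in [1]. The first is a constant $L>0$ such that, with $d_0=d(y^0)$,

$$
d(u)\le L\|v\|\qquad\text{whenever } d(u)\le d_0\text{ and } v\in\partial g(u).\tag{6}
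$$

The second is a Hoffman constant $\theta$: for $x,x_*\in K$ there is $z\in K$ with

$$
Az=Ax_*,\quad c^\top z=c^\top x_*,\quad \|x-z\|^2\le\theta\big(\|A(x-z)\|^2+(c^\top(x-z))^2\big).\tag{7}
$$

The appendix shows that both constants exist. The results hold for any valid choice, and (7) is needed only when $x_*$ minimizes the subproblem under consideration.

**Theorem 2** (Linear Convergence). *Suppose that $\|P(y)\|\le L_g$, and that $x\in K$ has optimal slacks and $\Delta_y(x)\le G$. Then one RCD update satisfies*

$$
\mathbb E\,\Delta_y(x^+)\le\Big(1-\frac\kappa{\gamma n}\Big)\Delta_y(x),\qquad
\gamma=\max\{4\eta M\theta G,\ 2M\theta(1+2L_g^2),\ 2\}.
$$

Now fix a precision $\epsilon>0$. Define the error of round $t$ as $\epsilon_t=\sqrt{2\eta\,\Delta_{\hat y^t}(x^{t+1})}$, and call round $t$ *regular* if $\sum_{i<t}\epsilon_i\le\epsilon$. The bounds $G$ and $L_g$ are needed only in regular rounds.

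**Theorem 3** (Iteration Complexity). *Let $\alpha>0$, $p\in(0,1)$ and $\eta=(1+\alpha)L$. Let $G>0$ and $L_g$ be constants such that in every regular round RCD starts with gap at most $G$ and $\|P(\hat y^t)\|\le L_g$. Put $R=\|P(y^0)-y^0\|$ and $\omega=\sqrt{2\eta G/p}$. If the positive integers $T$ and $k$ satisfy*

$$
T\ge\Big(1+\frac1\alpha\Big)\log\frac R\epsilon,\qquad
k\ge\frac{2\gamma n}\kappa\Big(\log\frac\omega\epsilon+\log T\Big),\tag{8}
$$

*then $d(\hat y^T)\le2\epsilon$ with probability at least $1-p$.*

*Such constants always exist. With $y^*$ the point of $S$ nearest to $y^0$, one may take*

$$
L_g=\|y^*\|+d_0+\epsilon,\qquad G=\max\Big\{\Delta_{y^0}(x^0),\ \frac{(d_0+2\epsilon)^2}{2\eta}\Big\}.\tag{9}
$$

The values (9) stay bounded as $\epsilon\to0$, so $O(n(\log(1/\epsilon))^2)$ coordinate updates suffice.

To obtain [1, Theorem 3], take $\kappa=1$ and $G=F^0-F^*$, where $F^0$ and $F^*$ are that paper's bounds on the initial and optimal subproblem values. Its $L_g$ bounds the norms of the exact dual updates, as required here. The value of $\omega$ is then the same, and the other quantities compare as follows.

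| | [1, Theorem 3] | Theorem 3 above |
|---|---|---|
| $\gamma$ | $\max\{16\eta M\theta G,\,2M\theta(1+4L_g^2),\,6\}$ | $\max\{4\eta M\theta G,\,2M\theta(1+2L_g^2),\,2\}$ |
| $k$ | $2\gamma n(\log(\omega/\epsilon)+\frac32\log T)$ | $2\gamma n(\log(\omega/\epsilon)+\log T)$ |
| $T$ | $(1+1/\alpha)\log(LR/\epsilon)$ | $(1+1/\alpha)\log(R/\epsilon)$ |

Each entry on the right is at most the one on the left. In the last row we normalize $L\ge1$, which is allowed because (6) survives any increase of $L$. Some normalization is implicit in the left-hand formula, since rescaling $b$ rescales $L$ without changing $R$ or the exact iterates. Our bound (8) needs none.

## 4 Practical Issues

The two remarks in this section are not used in the proofs of Theorems 1–3.

### 4.1 Line Search

Algorithm 2 of [1] uses a Newton step with backtracking parameters $\sigma\in(0,\frac12]$ and $\beta\in(0,1)$. It is remarked there that this costs a factor $\sigma\beta$. We verify that (4) holds with $\kappa=\sigma\beta$.

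Let $w=\nabla_jF_y(x)$. The Newton step $\delta_N$ is the feasible move nearest to $-w/H$, where $H\in(0,\eta M]$ is the generalized second derivative. (If that derivative vanishes, use any value in this range.) The search accepts the first $\delta\in\{\delta_N,\beta\delta_N,\dots\}$ for which the change in $F_y$, after minimizing over the slacks, is at most $\sigma w\delta$.

The minimizer $\bar\delta$ in (4) is the feasible move nearest to $-w/(\eta M)$. It points the same way as $\delta_N$, and $|\bar\delta|\le\min\{|\delta_N|,|w|/(\eta M)\}$. Any trial step with $|\delta|\le|w|/(\eta M)$ passes the test, because $q_j(\delta)\le w\delta/2\le\sigma w\delta$. Hence the accepted step has $|\delta|\ge\beta|\bar\delta|$, and the change in $F_y$ is at most $\sigma\beta w\bar\delta\le\sigma\beta q_j(\bar\delta)$.

Dependence on $\beta$ cannot be avoided. Take one free variable with zero cost and constraints $x_1\le0$, $-x_1\le0$, and let $y=(0,1)$ and $\sigma=\frac12$. The Newton step $-x_1$ is rejected whenever $x_1>1/\eta$, so an update moves such an $x_1$ by at most $\beta x_1$.

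### 4.2 Number of Outer Iterations

The exact iteration terminates finitely [13, 14]. Indeed, with $\mu$ as in Appendix A.1, every exact step that ends outside $S$ has length at least $\eta\mu$ by (2). The squared lengths sum to at most $d_0^2$ by (3). Thus $y^T\in S$ once $T>(d_0/(\eta\mu))^2$.

Appendix A.3 applies unchanged with this $T$ and any $\eta>0$. For a fixed LP, $O(n\log(1/\epsilon))$ updates therefore suffice. Since $\mu$ can be very small, (8) may still be the better bound at moderate precision.

## A Appendix — Proofs of the Convergence Results

### A.1 Convergence of the Exact Outer Iteration

**Lemma 1** (Outer Rate). *A constant $L$ satisfying (6) exists. For any such $L$ and $\eta=(1+\alpha)L$, we have $d(y^T)\le R(1+\alpha)^{-T}$ for all $T\ge1$.*

*Proof.* By (1), the closed set $\partial g(u)$ depends only on which entries of $s(u)$ vanish, so only finitely many such sets occur. Those with $u\notin S$ do not contain $0$. Hence there is $\mu>0$ such that all their elements have norm at least $\mu$, and any positive $L\ge d_0/\mu$ satisfies (6).

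By (3), $d(y^t)\le d_0$ for all $t$. For $t\ge1$, (3), (2) and (6) give

$$
\|y^{t+1}-y^t\|\le d(y^t)\le\frac L\eta\|y^t-y^{t-1}\|=\frac{\|y^t-y^{t-1}\|}{1+\alpha}.
$$

Iterate, starting from $\|y^1-y^0\|=R$. $\square$

### A.2 Convergence of Coordinate Descent on a Subproblem

*Proof of Theorem 1.* Let $E(x,u)$ be the expression in braces in (5). It is nonnegative on $K\times D$. When the square is expanded, the terms $u^\top Ax$ cancel and the variables separate:

$$
E(x,u)=F_y(x)+\psi(u),\qquad \psi(u)=b^\top u+\frac{\|u\|^2-2u^\top y}{2\eta}.
$$

By (1) and (2), there is $x_*\in K$ with $\langle s(P(y)),x_*\rangle=0$ and $Y_y(x_*)=P(y)$. Thus $E(x_*,P(y))=0$. It follows that $x_*$ minimizes $F_y$ on $K$, that $P(y)$ minimizes $\psi$ on $D$, and that $\min_D\psi=-\min_KF_y$. This is (5). $\square$

For completeness we include the standard proof that Hoffman's constant is finite.

**Lemma 2** (Hoffman's Bound [4]). *Some $\theta$ depending only on $A$, $c$ and $J$ satisfies (7).*

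*Proof.* Write $\{z\in K:Az=Ax_*,\ c^\top z=c^\top x_*\}$ as $\{z:Cz\le r\}$, where $C$ stacks $\pm A$, $\pm c^\top$ and the rows $-e_j^\top$ for $j\in J$. Let $z$ be the projection of $x$ onto this set, and assume $z\ne x$. By Farkas and Carathéodory, $x-z=C_0^\top\lambda$ with $\lambda\ge0$, where $C_0$ consists of linearly independent rows active at $z$. Then

$$
\|x-z\|^2=\lambda^\top C_0(x-z)\le\|\lambda\|\,\|[Cx-r]_+\|\le\frac{\|x-z\|}{\sigma_{\min}(C_0)}\,\|[Cx-r]_+\|.
$$

Since $x\in K$, $\|[Cx-r]_+\|^2$ is the sum in parentheses in (7). Take $\theta$ to be the largest of the finitely many values $\sigma_{\min}(C_0)^{-2}$. $\square$

*Proof of Theorem 2.* Apply (7) with a minimizer $x_*$ of $F_y$, and put $h=x-z$ and $u=P(y)$. Since $F_y(z)=F_y(x_*)$, Theorem 1 gives $\langle s(u),z\rangle=0$ and $Y_y(z)=u$. The two terms of the gap at $x$ are therefore

$$
\ell=\langle s(u),h\rangle\ge0,\qquad Q=\frac\eta2\|Ah\|^2,\qquad\text{with}\quad \ell+Q=\Delta_y(x)\le G.
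$$

Also $\nabla F_y(x)=s(u)+\eta A^\top Ah$, so $\langle\nabla F_y(x),h\rangle=\ell+2Q$. Substituting $c^\top h=\ell-u^\top Ah$ into (7) gives

$$
\frac{\eta M}2\|h\|^2\le\frac{\eta M\theta}2\Big(2\ell^2+(1+2L_g^2)\|Ah\|^2\Big)\le\frac\gamma4(\ell+2Q).\tag{10}
$$

Now take $\delta=-2h/\gamma$. As $\gamma\ge2$, the point $x+\delta$ lies between $x$ and $z$, so each $\delta_j$ is a feasible move in coordinate $j$. The slacks are optimal, so $q_j(\delta_j)\ge0$ for $j>n$. Averaging (4) over $j\le n$ and using (10), we obtain

$$
\frac n\kappa\,\mathbb E\big[F_y(x^+)-F_y(x)\big]\le\sum_{\text{all }j}q_j(\delta_j)
=-\frac2\gamma(\ell+2Q)+\frac4{\gamma^2}\cdot\frac{\eta M}2\|h\|^2
\le-\frac{\ell+2Q}\gamma\le-\frac{\Delta_y(x)}\gamma.\qquad\square
$$

### A.3 Overall Complexity

*Proof of Theorem 3.* Dropping the first term of (5) at $u=P(\hat y^t)$ gives $\|\hat y^{t+1}-P(\hat y^t)\|\le\epsilon_t$. Since $P$ is nonexpansive, induction yields

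$$
\|\hat y^t-y^t\|\le\sum_{i<t}\epsilon_i.\tag{11}
$$

Lemma 1, (8) and $\log(1+\alpha)\ge\alpha/(1+\alpha)$ give $d(y^T)\le\epsilon$. So it suffices to show that $\sum_{t<T}\epsilon_t\le\epsilon$ with probability at least $1-p$.

Let $I_t$ be the indicator that round $t$ is regular, which is determined before the round begins. The gap never increases within a round, so Theorem 2 applies to all $k$ updates of a regular round. By (8),

$$
\mathbb E[I_t\epsilon_t^2]\le2\eta G\,e^{-\kappa k/(\gamma n)}\le\frac{p\,\epsilon^2}{T^2}.
$$

All rounds are regular up to and including the first one whose error pushes the running sum above $\epsilon$. The inequalities of Markov and Cauchy–Schwarz therefore give

$$
\Pr\Big[\sum_{t<T}\epsilon_t>\epsilon\Big]=\Pr\Big[\sum_{t<T}I_t\epsilon_t>\epsilon\Big]\le\frac T{\epsilon^2}\sum_{t<T}\mathbb E[I_t\epsilon_t^2]\le p.
$$

It remains to check the values (9). In a regular round $t$, (3) and (11) give $\|\hat y^t-y^*\|\le d_0+\epsilon$. By (3) again, both $\|P(\hat y^t)-y^*\|$ and $\|P(\hat y^t)-\hat y^t\|$ are at most $d_0+\epsilon$. The first of these bounds gives $L_g$.

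By (5), the function $y\mapsto\sqrt{2\eta\Delta_y(x)}$ is a minimum of functions $\sqrt{a+\|y-v\|^2}$ with $a\ge0$, so it is 1-Lipschitz. If round $t+1$ is regular, then so is round $t$, and

$$
\sqrt{2\eta\,\Delta_{\hat y^{t+1}}(x^{t+1})}\le\epsilon_t+\|\hat y^{t+1}-\hat y^t\|
\le2\epsilon_t+\|P(\hat y^t)-\hat y^t\|
\le2\epsilon_t+d_0+\sum_{i<t}\epsilon_i\le d_0+2\epsilon.
$$

Round $0$ starts with gap at most $\Delta_{y^0}(x^0)$, and the initial minimization over the slacks can only lower a gap. This gives $G$. $\square$
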